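# DIMENSIONAL COLLAPSE MAKES SIGREG HEAVY-TAILED: THE EQUILIBRIUM LADDER WITHOUT THE GAUSSIAN ASSUMPTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SIGReg regularizer is designed to make embeddings Gaussian. Its feature learning dynamics have been described by an *equilibrium ladder*, a sequence of states in which $m$ of the $d$ features are active and are assumed to be Gaussian. We ask which distribution SIGReg actually prefers on each rung, and answer exactly for every $m<d$. The unique optimum is an explicit Gaussian scale mixture, and it is always heavy-tailed. For $m\ge2$ its norm has a **power-law tail of exponent $m-1$**. Its covariance eigenvalue is $(d-3)/(m-3)$ for $m\ge4$ and infinite otherwise. We also find the exact augmentation level at which each rung becomes globally optimal among all distributions on $\mathbb R^d$. Finally, we show that training reaches these states in a gated linear encoder. The Gaussian rung is a strict saddle as soon as there are two gates, and gradient flow from almost every initialization converges to a law that approaches the heavy-tailed optimum as the number of gates grows.

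## 1 INTRODUCTION

LeJEPA (Balestriero & LeCun, 2025) trains an encoder with an invariance term and with SIGReg, which compares random projections of the embedding with a standard Gaussian. Over all distributions, SIGReg is minimized by $\mathcal N(0,I_d)$. An encoder, however, often uses far fewer than $d$ directions.

Anonymous (2027) analyze this regime through the BHEP statistic. Features emerge one after another, and training climbs a ladder on which $m$ eigenvalues sit at a common target while the rest are dormant. The ladder is computed for Gaussian embeddings. Yet the same work measures a positive radial fourth cumulant in nearly all of its trained networks, and leaves the cause unidentified.

We show that the missing features are themselves a sufficient cause. Our question is the following: *if only $m$ features are available, what distribution does SIGReg want them to have?* We prove three results.

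- **The exact rung.** We minimize SIGReg over all laws on an $m$-dimensional subspace. The solution has explicit tails, eigenvalues and radial cumulant (Theorem 1). The tail exponent is the rank minus the dimension of the slices, whatever the bandwidth (Theorem 4).
- **The exact engine.** We obtain a necessary and sufficient condition for dormant features to stay dormant against all competing distributions. The threshold decreases strictly along the ladder in every dimension, and we determine its rate (Theorem 2).
- **Global convergence.** In a gated linear encoder with many gates, every second-order stationary point is close to the heavy-tailed rung, and gradient flow almost always finds one (Theorem 3).

## 2 RELATED WORK

**SIGReg at deficient rank.** The closest work is Anonymous (2027), from which we take the ladder, the engine and the model of augmentation. Their ladder is Gaussian. They prove that its engine and target decrease for MMD-Gauss as $d\to\infty$, and check this numerically for SIGReg. Das & Chaudhari (2026) expand the expected SIGReg of low-rank Gaussians and minimize SIGReg numerically over low-rank batches, in order to show that collapse is hard to detect. We identify the optimal population law. The kernel form of SIGReg and its MMD-Gauss approximation come from Knop et al. (2020) and Zimmermann et al. (2025).

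**Approximation on a subspace.** Takhanov (2019) treats dimension reduction as approximation by a tempered distribution on a subspace, and passes to the Fourier side, as we do. Projection in a kernel energy also underlies classical balayage (Landkof, 1972). We need the projection to be a probability law. This rests on the self-decomposability of beta prime laws (Goovaerts et al., 1978; Ismail & Kelker, 1979; Bondesson, 1992), which Ferreira & Simon (2021) also use to study quotients of Tricomi functions.

**Landscapes of kernel discrepancies.** Logarajah et al. (2026) prove that overparameterization removes poor local minima for the Gaussian kernel on the line, with trainable weights and a compactly supported target. Like them and Schiebinger et al. (2018), we use interpolation certificates with double zeros. Our weights are fixed and our target has unbounded support, so we must also exclude stable states with infinitely many atoms. The new tool is a lower bound on the certificate that is uniform in the number of nodes. Its proof adapts Markov's argument on the zeros of orthogonal polynomials (Szegő, 1975, §6.12).

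## 3 SIGREG ON A SUBSPACE

### 3.1 PRELIMINARY: THE FREQUENCY FORM

Write $\hat\mu$ for the characteristic function of a law $\mu$ on $\mathbb R^d$, and let $g(\xi)=e^{-\|\xi\|^2/2}$.

**Definition 1** (Population SIGReg). *Let $\xi=t\theta$, where $t\sim\mathcal N(0,1)$ and $\theta$ is an independent uniform unit vector. Then*
$$\mathcal L(\mu)=\mathbb E\,|\hat\mu(\xi)-g(\xi)|^2. \tag{1}$$

This is the normalization of Anonymous (2027, Eq. 19).

**Definition 2** (Free rung). *For $1\le m<d$, a free rung is a minimizer of $\mathcal L$ over all probability laws on $\mathbb R^m\times\{0\}$.*

By rotation invariance, the choice of subspace does not matter. We assume no symmetry, density or moments.

### 3.2 REDUCTION TO A CONDITIONAL EXPECTATION

Split $\xi=(\xi',\xi'')\in\mathbb R^m\times\mathbb R^{d-m}$, and set
$$u=\tfrac12\|\xi'\|^2,\qquad \phi(u)=\mathbb E[g(\xi)\mid\xi'].$$
For $\mu$ on the subspace, $\hat\mu$ depends only on $\xi'$, so
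$$\mathcal L(\mu)=\mathbb E|\hat\mu(\xi')-\phi(u)|^2+\mathbb E(\phi-g)^2. \tag{2}$$
The issue is therefore whether $\phi$ is a characteristic function. This is not automatic, and it fails for BHEP.

## 4 THE FREE LADDER

Section 4.1 gives the rungs, and Section 4.2 the force on the dormant features. Section 4.3 treats training, and Section 4.4 treats other objectives.

### 4.1 CLOSED FORM OF THE RUNGS

For a centered embedding with covariance $\Sigma$, the radial cumulant is
$$\kappa_{\rm rad}=\mathbb E\|z\|^4-(\operatorname{tr}\Sigma)^2-2\operatorname{tr}\Sigma^2.$$
It vanishes for every Gaussian.

**Theorem 1** (Heavy-tailed rungs; proof in Appendix A). *Let $1\le m<d$, $p=\frac{m-1}2$ and $a=\frac{d-m}2$. There is a unique free rung $\mu_m$, and every minimizing sequence converges weakly to it. It is the law of $z=\sqrt V\,x$, where $x\sim\mathcal N(0,I_m)$ and $V\ge1$ is independent of $x$, with*
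$$\mathbb Ee^{-uV}=\frac{H(2u)}{H(u)},\qquad H(u)=\int_1^\infty e^{-uy}(y-1)^{a-1}y^{-a-p}\,dy. \tag{3}$$

*(i) As $r\to\infty$,*
$$\mathbb P(\|z\|>r)\sim\begin{cases}\dfrac{\log2}{2\log r},&m=1,\\[2ex]\dfrac{2^p(2^p-1)\,\Gamma(m-\frac12)}{p\,\mathrm B(p,a)\,\Gamma(\frac m2)}\;r^{-(m-1)},&m\ge2.\end{cases}$$

*(ii) The common eigenvalue $T_m=\mathbb EV$ of the active features is infinite for $m\le3$. For $m\ge4$,*
$$T_m=\frac{d-3}{m-3}.$$

*(iii) The fourth moment is infinite for $m\le5$. For $m\ge6$,*
$$\kappa_{\rm rad}=\frac{6\,m(m+2)(d-3)(d-m)}{(m-3)^2(m-5)}. \tag{4}$$

For $m\ge2$, Eq. 3 has a simple reading. If $1/Y\sim\mathrm{Beta}(p,a)$, then $V$ is the independent increment that doubles $Y$ in law: $Y+V\overset d=2Y$.

**Why tails appear.** A slice nearly orthogonal to the active subspace shrinks every sample toward zero. Only very distant samples can give that projection any spread. Such slices are polynomially rare, and the optimum serves them with polynomially rare outliers.

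**Overshoot of the mean.** For $4\le m<d$, the mean eigenvalue is
$$\bar\lambda=\frac md\,T_m=\frac{1-3/d}{1-3/m}.$$
It exceeds 1 and decreases toward 1 as features emerge.

### 4.2 THE ENGINE AND THE COLLAPSE THRESHOLD

The rank constraint can be replaced by the force that produces it. In the augmentation model of Anonymous (2027, Appendix K.1), the invariance term is $\frac2d\sum_j\nu_j\mathbb Ez_j^2$, where $\nu_j\ge0$ is the augmentation ratio of feature $j$. We take the first $m$ features to be invariant, and define the *engine* of the free rung by
$$\alpha_m=2\,\mathbb E[(\phi-g)\,\xi_d^2]. \tag{5}$$

**Theorem 2** (Exact threshold; proof in Appendix B).

*(i) The law $\mu_m$ minimizes*
$$\mathcal L(\mu)+\frac2d\sum_{j>m}\nu_j\,\mathbb E_\mu z_j^2$$
*over all probability laws on $\mathbb R^d$ if and only if $\min_{j>m}\nu_j\ge d\alpha_m/4$. It is then the only minimizer.*

*(ii) In every dimension, $\alpha_1>\alpha_2>\dots>\alpha_{d-1}>0$.*

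*(iii) As $m\to\infty$, uniformly in $d>m$,*
$$\alpha_m=\frac{3}{2\sqrt2\,md}\big(1+O(\tfrac1m)\big),\qquad \mathcal L(\mu_m)=\frac{d-m}{6\sqrt3\,md}\big(1+O(\tfrac1m)\big).$$

The threshold has the same form as the linearized Gaussian criterion of Anonymous (2027), but it is global. Below it, the loss is lowered by switching a new feature on for a few samples near the origin. A linear encoder cannot do this.

The last formula is the smallest SIGReg value of any law of rank $m$. Its leading term agrees with the quadratic expansion for low-rank Gaussians (Das & Chaudhari, 2026). At large rank, non-Gaussianity therefore improves the loss only at lower order.

### 4.3 GRADIENT FLOW REACHES THE FREE RUNG

A linear encoder of Gaussian data cannot leave the Gaussian family. We allow the scale of the active features to depend on a discrete part of the input.

**Definition 3** (Gated linear encoder). *The input is $(x,J)$, where $x\sim\mathcal N(0,I_m)$ and the gate $J$ is independent and uniform on $\{1,\dots,N\}$. The embedding is $z=(s_Jx,0)\in\mathbb R^d$, with trainable $s\in\mathbb R^N$. We write $\mathcal L_N(s)$ for its SIGReg loss.*

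Put $\lambda_i=s_i^2$ and $\rho=\frac1N\sum_i\delta_{\lambda_i}$, and let $\rho_*$ be the law of $V$. By Eq. 2, the gradient flow $\dot s=-\nabla\mathcal L_N$ gives
$$\dot\lambda_i=\frac8N\lambda_iF(\lambda_i),\qquad F(\lambda)=\int K(\lambda+x)\,(\rho-\rho_*)(dx),\qquad K(x)=\mathbb E[ue^{-xu}]. \tag{6}$$
For $N=1$, a nonzero equilibrium is a Gaussian rung.

**Theorem 3** (Global convergence; proof in Appendices C and D). *Fix $1\le m<d$.*

*(i) If $N\ge2$, the Hessian has a negative eigenvalue at every critical point with $\lambda_1=\dots=\lambda_N>0$.*

*(ii) For every $N$ and Lebesgue-almost every initialization, gradient flow converges to a critical point with positive semidefinite Hessian.*

*(iii) Choose any such critical point for each $N$. As $N\to\infty$, the embedding law converges weakly to $\mu_m$, and its covariance eigenvalue $\frac1N\sum_i\lambda_i$ converges to $T_m$, whether finite or infinite.*

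The inputs and the target are both Gaussian, and the gate is independent of $x$. The heavy tails are created by the regularizer and the rank deficit.

### 4.4 UNIVERSALITY OF THE TAIL EXPONENT

For $1\le k\le d$ and $b>0$, project the embedding onto a uniformly random $k$-dimensional subspace. Apply the BHEP discrepancy (Baringhaus & Henze, 1988) with kernel $e^{-b\|x-y\|^2/2}$ there, and average. SIGReg is the case $k=b=1$. The BHEP proxy of Anonymous (2027) is the case $k=d$, $b=1/d$.

**Theorem 4** (Rank against slice dimension; proof in Appendix A). *Minimize this loss over laws on $\mathbb R^m\times\{0\}$, where $1\le m<d$.*

*(i) If $m>k$, the minimizer is unique and $\mathbb P(\|z\|>r)\sim Cr^{-(m-k)}$ for some $C>0$. If $m>k+2$, its eigenvalue is $\frac{d-k-2}{m-k-2}$, for every $b$.*

*(ii) If $m=k$, the minimizer is unique and $\mathbb P(\|z\|>r)\sim\frac{\log(1+b)}{2\log r}$.*

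*(iii) If $m<k$, there is no minimizer. Every minimizing sequence converges vaguely to a measure of mass $(1+b)^{-(k-m)/2}$.*

*For MMD-Gauss, whose kernel is $(1+\frac{2}{2d-3}\|x-y\|^2)^{-1/2}$, and $2\le m<d$, the minimizer is unique. It has the same tail exponent $m-1$ and the same eigenvalue $T_m$ as for SIGReg.*

## 5 COMPARISON WITH REPORTED RESULTS

We ran no experiments. Table 1 compares Theorem 1 with the Gaussian ladder.

**Table 1: Target eigenvalue of SIGReg at $d=128$.** The Gaussian row is from Anonymous (2027, Table 4).

| $m$ | 1 | 2 | 4 | 8 | 32 | 96 |
|---|---|---|---|---|---|---|
| Gaussian rung | 133.5 | 69.6 | 34.3 | 16.7 | 4.04 | 1.335 |
| Free rung | $\infty$ | $\infty$ | 125 | 25 | 4.31 | 1.344 |

The SIGReg runs tabulated in that work retain between 28 and 113 directions. At $m=28$, $58$ and $113$, Eq. 4 gives $\kappa_{\rm rad}\approx34d$, $8.9d$ and $0.87d$. The measured values for SIGReg and MMD-Gauss reach about $26d$. For BHEP they reach about $1200d$ and usually keep growing, which is consistent with Theorem 4(iii).

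This comparison checks only the sign and order of magnitude. The surviving features of those networks are not exactly invariant, and two of the runs show no significant cumulant.

## 6 CONCLUSIONS, LIMITATIONS, AND FUTURE WORK

At deficient rank, SIGReg prefers a heavy-tailed law whose exponent is set by the number of active features. The target and the engine still decrease along the ladder, and gradient flow in a gated encoder finds the new rungs.

Our results concern the population loss. A finite batch or a fixed frequency grid need not reproduce the far tail. Theorem 2 puts no invariance cost on the active features. Theorem 3 has a fixed active subspace and one scale per gate, and it gives no rate in $N$. Extending it to general weight matrices, where the rank also evolves, is a natural next step.

## REFERENCES

Anonymous. Understanding feature learning dynamics of SIGReg via BHEP statistics. Under review at ICLR, 2027.

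R. Balestriero and Y. LeCun. LeJEPA: Provable and scalable self-supervised learning without the heuristics. arXiv:2511.08544, 2025.

L. Baringhaus and N. Henze. A consistent test for multivariate normality based on the empirical characteristic function. *Metrika*, 35, 1988.

L. Bondesson. *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Springer, 1992.

R. Das and P. Chaudhari. LeJEPA features are not isotropic, and should not be. arXiv:2611.31216, 2026.

W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, 1971.

R. A. C. Ferreira and T. Simon. Convolution of beta prime distribution. arXiv:2108.09244, 2021.

M. J. Goovaerts, L. D'Hooge, and N. De Pril. On the infinite divisibility of the ratio of two gamma-distributed variables. *Stochastic Processes and their Applications*, 7, 1978.

M. E. H. Ismail and D. H. Kelker. Special functions, Stieltjes transforms and infinite divisibility. *SIAM Journal on Mathematical Analysis*, 10, 1979.

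S. Knop, P. Spurek, J. Tabor, I. Podolak, M. Mazur, and S. Jastrzębski. Cramer-Wold auto-encoder. *JMLR*, 21, 2020.

N. S. Landkof. *Foundations of Modern Potential Theory*. Springer, 1972.

J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176, 2019.

T. J. Logarajah, J. Knoblauch, and L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861, 2026.

S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna, 1984.

G. Schiebinger, E. Robeva, and B. Recht. Superresolution without separation. *Information and Inference*, 7, 2018.

G. Szegő. *Orthogonal Polynomials*. AMS, fourth edition, 1975.

R. Takhanov. Dimension reduction as an optimization problem over a set of generalized functions. arXiv:1903.05083, 2019.

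E. Zimmermann, H. Wiltzer, J. Szeto, D. Alvarez-Melis, and L. Mackey. KerJEPA: Kernel discrepancies for Euclidean self-supervised learning. arXiv:2512.19605, 2025.

## A DERIVATION OF THE FREE RUNGS

We prove Theorems 1 and 4 together. Let $p=(m-k)/2$ and $a=(d-m)/2$, and define $H$ by Eq. 3.

### A.1 THE CONDITIONAL EXPECTATION

The loss of Section 4.4 is Eq. 1 with a frequency of density proportional to $\|\xi\|^{k-d}e^{-\|\xi\|^2/(2b)}$. Let $Q=\|\xi\|^2/\|\xi'\|^2$. Polar coordinates in $\xi'$ and $\xi''$ show that $(u,Q)$ has density proportional to
$$u^{k/2-1}e^{-uy/b}(y-1)^{a-1}y^{-a-p},\qquad u>0,\ y>1. \tag{7}$$
Since $g=e^{-uQ}$,
$$\phi(u)=\frac{H((1+b)u/b)}{H(u/b)}. \tag{8}$$

### A.2 POSITIVITY

We use the following result (Bondesson, 1992, Chapter 5). Consider a probability density on $(0,\infty)$ proportional to either

- $x^{a-1}(1+x)^{-c}e^{-\epsilon x}$, with $a,\epsilon>0$ and $c\ge0$, or
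- $x^{-p-1}e^{-1/x}$, with $p>0$.

It is a generalized gamma convolution. That is, its Laplace transform satisfies
$$-\frac{\Lambda'(v)}{\Lambda(v)}=\tau_0+\int_{(0,\infty)}\frac{\tau(dx)}{v+x} \tag{9}$$
for some $\tau_0\ge0$ and some positive measure $\tau$.

For $\beta>1$, the derivative of $-\log[\Lambda(\beta v)/\Lambda(v)]$ is then
$$(\beta-1)\Big(\tau_0+\int\frac{x\,\tau(dx)}{(x+\beta v)(x+v)}\Big).$$
This is completely monotone, and hence so is $\Lambda(\beta v)/\Lambda(v)$.

Apply this to the first density with $c=a+p=(d-k)/2$, for which $\Lambda(v)=e^vH(v+\epsilon)/H(\epsilon)$. Take $\beta=1+b$ and $v=u/b$, and let $\epsilon\to0$. Pointwise limits preserve complete monotonicity, so $e^u\phi(u)$ is completely monotone. By Bernstein's theorem,
$$\phi(u)=\int_{[1,\infty)}e^{-ux}\rho_*(dx)$$
for a positive measure $\rho_*$ of mass $\phi(0+)$. Thus $\phi$ is the Fourier transform of $\mu_*=\int\mathcal N(0,xI_m)\,\rho_*(dx)$.

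### A.3 TOTAL MASS AND OPTIMALITY

As $v\to0$, there are three cases.

- If $p>0$, then $H(0)<\infty$, so $\phi(0+)=1$.
- If $p=0$, then $-vH'(v)=v\int_1^\infty e^{-vy}(1-1/y)^{a-1}dy\to1$. Hence $H(v)\sim\log(1/v)$ and $1-\phi(u)\sim\log(1+b)/\log(1/u)$. Again $\phi(0+)=1$.
- If $p<0$, then $H(v)\sim\Gamma(-p)v^p$, so $\phi(0+)=(1+b)^p<1$.

The density of $\xi'$ is positive almost everywhere. For $p\ge0$, Eq. 2 therefore makes $\mu_*$ the unique minimizer.

For $p<0$, the laws $\mu_*+(1-\phi(0+))\mathcal N(0,RI_m)$ send the first term of Eq. 2 to zero as $R\to\infty$. No probability law makes that term vanish, since a characteristic function is continuous and equals 1 at the origin.

In all cases, the characteristic functions of a minimizing sequence converge to $\phi$ in measure on bounded sets. Parseval's identity and dominated convergence give convergence to $\mu_*$ against Schwartz functions. This implies vague convergence, and weak convergence when $\mu_*$ has mass 1.

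### A.4 TAILS AND MOMENTS

Let $p>0$ and $V\sim\rho_*$. The function $H/H(0)$ is the Laplace transform of $Y$, where $1/Y\sim\mathrm{Beta}(p,a)$. With $Y$ and $V$ independent, Eq. 8 says
$$Y+bV\overset d=(1+b)Y. \tag{10}$$

For independent $X,X'\ge0$ and $0<\epsilon<1$,
$$\mathbb P(X+X'>y)\ge\mathbb P(X>y)+\mathbb P(X\le y)\,\mathbb P(X'>y),$$
$$\mathbb P(X+X'>y)\le\mathbb P(X>(1-\epsilon)y)+\mathbb P(X'>(1-\epsilon)y)+\mathbb P(X>\epsilon y)\,\mathbb P(X'>\epsilon y).$$
Suppose that $X$ and $X+X'$ have tails asymptotic to $c_1y^{-p}$ and $c_2y^{-p}$. The first inequality gives $\limsup y^p\,\mathbb P(X'>y)\le c_2-c_1$. The second, with $\epsilon\to0$, gives the matching lower bound.

Since $\mathbb P(Y>y)\sim y^{-p}/(p\,\mathrm B(p,a))$, Eq. 10 yields
$$\mathbb P(V>y)\sim\frac{(1+b)^p-1}{b^p\,p\,\mathrm B(p,a)}\,y^{-p}.$$
Now $\|z\|^2=V\chi_m^2$. By dominated convergence, its tail is that of $V$ multiplied by $\mathbb E(\chi_m^2)^p=2^p\Gamma(\frac m2+p)/\Gamma(\frac m2)$.

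For $p=0$, the Laplace transform of the monotone function $\mathbb P(V>y)$ is $(1-\phi(u))/u$. Karamata's theorem (Feller, 1971, XIII.5) gives $\mathbb P(V>y)\sim\log(1+b)/\log y$. The same asymptotic holds for $V\chi_m^2$, because $\chi_m^2\in[y^{-\epsilon},y^\epsilon]$ outside an event of polynomially small probability.

These tails determine which moments are finite. For integers $j<p$, we have $\mathbb EY^j=\prod_{i=1}^j\frac{a+p-i}{p-i}$. For $p>1$, Eq. 10 gives
$$\mathbb EV=\mathbb EY=\frac{d-k-2}{m-k-2}.$$
For $k=b=1$ and $m\ge6$, it also gives $\operatorname{Var}V=3\kappa_2$, where
$$\kappa_2=\operatorname{Var}Y=\frac{2(d-m)(d-3)}{(m-3)^2(m-5)}. \tag{11}$$
Equation 4 follows from $\kappa_{\rm rad}=m(m+2)\operatorname{Var}V$.

### A.5 MMD-GAUSS

Put $c=(2d-3)/4$ and $p=(m-1)/2>0$. The frequency is $\mathcal N(0,I_d/y)$ given $y$, where $c/y\sim\mathrm{Gamma}(\frac12)$. Given $\xi'$, the density of $y$ is proportional to $y^{p-1}e^{-uy-c/y}$. Moreover,
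$$\mathbb E[g\mid\xi',y]=e^{-u}(1+1/y)^{-a}=e^{-u}\,\mathbb Ee^{-\gamma/y},\qquad\gamma\sim\mathrm{Gamma}(a).$$
Let $W$ have density proportional to $x^{-p-1}e^{-1/x}$ and Laplace transform $\Lambda$. The substitution $y=1/(ux)$ gives
$$\phi(u)=e^{-u}\,\mathbb E_\gamma\frac{\Lambda((c+\gamma)u)}{\Lambda(cu)}.$$
By Appendix A.2, this is the Laplace transform of a random variable $V\ge1$, and Eq. 2 identifies the unique minimizer.

With independent variables, $cW+V\overset d=(c+\gamma)W+1$. Since $c^p<\mathbb E(c+\gamma)^p<\infty$, the argument of Appendix A.4 gives tail exponent $2p=m-1$ for the norm. For $p>1$,
$$\mathbb EV=1+\frac a{p-1}=\frac{d-3}{m-3}.\qquad\square$$

## B THE ENGINE

From here on $k=b=1$. By Eq. 7, $u$ has density $w(u)\propto u^{-1/2}H(u)$. Let
$$\psi(u)=-H'(u)/H(u)=\mathbb E[Q\mid u]>1.$$
Equation 9 represents $\psi(v+\epsilon)-1$. Letting $\epsilon\to0$ shows that $\psi$ is completely monotone and that $u(\psi(u)-1)$ is nondecreasing. Also,
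$$u\psi(2u)\le\int_u^{2u}\psi=-\log\phi(u)\longrightarrow0\qquad(u\to0). \tag{12}$$
So $u(\psi(u)-1)$ is nonconstant. Being analytic, it is strictly increasing.

### B.1 THE THRESHOLD

Since $\mathbb E[\phi(\phi-g)]=0$, every law $\mu$ on $\mathbb R^d$ satisfies
$$\mathcal L(\mu)-\mathcal L(\mu_m)=\mathbb E|\hat\mu-\phi|^2+\int U\,d\mu,\qquad U(z)=2\,\mathbb E[(\phi-g)\cos(\xi\cdot z)]. \tag{13}$$
Write $z=(z',z'')$. Let $\Omega(v)=\mathbb E\cos(\sqrt v\,e\cdot z'')$, with $e$ a uniform unit vector in $\mathbb R^{d-m}$. Averaging over the direction of $\xi''$ gives
$$U(z)=-2\,\mathbb E\big[\cos(\xi'\cdot z')\operatorname{Cov}\big(g,\Omega(\|\xi''\|^2)\mid\xi'\big)\big].$$
The bound $|\sin x|\le|x|$ gives $|\Omega'|\le\|z''\|^2/(2(d-m))$. Given $\xi'$, the function $g$ is strictly decreasing in $\|\xi''\|^2$. Writing the covariance with two independent copies, we get
$$|\operatorname{Cov}(g,\Omega\mid\xi')|\le-\frac{\|z''\|^2}{2(d-m)}\operatorname{Cov}(g,\|\xi''\|^2\mid\xi')=\frac{\|z''\|^2}2\,\mathbb E[(\phi-g)\xi_d^2\mid\xi'].$$
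The middle covariance is strictly negative. Hence $\alpha_m>0$ and $U(z)\ge-\frac{\alpha_m}2\|z''\|^2$. With Eq. 13, this proves sufficiency and uniqueness in Theorem 2(i).

Conversely, for $j>m$, Taylor expansion gives $U(ye_j)=-\frac{\alpha_m}2y^2+o(y^2)$. If $\nu_j<d\alpha_m/4$, choose $y$ with $U(ye_j)+\frac2d\nu_jy^2<0$. The function $U$ vanishes on the active subspace. By Eq. 13, the law $(1-\epsilon)\mu_m+\epsilon\delta_{ye_j}$ lowers the objective to first order in $\epsilon$.

### B.2 MONOTONE DECREASE

Let $m\le d-2$, and let subscripts denote the rank. The tower property gives $\phi_m=\mathbb E[\phi_{m+1}\mid\xi_1,\dots,\xi_m]$. Put
$$D=\mathbb E[\xi_d^2\mid\xi_1,\dots,\xi_{m+1}]=\frac{2u_{m+1}(\psi_{m+1}(u_{m+1})-1)}{d-m-1}.$$
Then
$$\alpha_m-\alpha_{m+1}=2\,\mathbb E[(\phi_m-\phi_{m+1})D]=-2\,\mathbb E\operatorname{Cov}(\phi_{m+1},D\mid\xi_1,\dots,\xi_m).$$
As functions of $u_{m+1}$, $\phi_{m+1}$ is strictly decreasing and $D$ is strictly increasing. The conditional law of $u_{m+1}$ is nondegenerate, so the covariance is negative. This proves Theorem 2(ii).

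### B.3 THE RATE

Let $m\ge8$, and let $\kappa_3$ be the third cumulant of $Y$. The moments in Appendix A.4 give
$$\frac{\kappa_3}{\kappa_2}=\frac{4(2d-m-3)}{(m-3)(m-7)}=O(d/m^2).$$
Complete monotonicity of $\psi$ gives
$$\kappa_2-\kappa_3v\le-\psi'(v)\le\kappa_2. \tag{14}$$
The variable $u$ is $t^2/2$ times an independent $\mathrm{Beta}(\frac m2,a)$ variable. So $\mathbb Eu^2=\frac{3m(m+2)}{4d(d+2)}$, and $\mathbb Eu^{j+1}/\mathbb Eu^j=O(m/d)$ for $j=2,3$. Set $M=\kappa_2\mathbb Eu^2$. By Eq. 11, uniformly in $d>m$,
$$M=\frac{3(d-m)}{2md}\big(1+O(\tfrac1m)\big),\qquad\kappa_3\mathbb Eu^3+\kappa_2^2\mathbb Eu^4=O(M/m). \tag{15}$$
A change of variables gives
$$\mathbb E\big[u^jH(cu)/H(u)\big]=c^{-j-1/2}\,\mathbb Eu^j. \tag{16}$$

Since $\mathbb E[gQ\mid u]=\phi(u)\psi(2u)$,
$$\alpha_m=\frac4{d-m}\,\mathbb E\big[u\,\phi(u)\,(\psi(u)-\psi(2u))\big].$$
By Eq. 14, the difference $\psi(u)-\psi(2u)$ lies between $\kappa_2u-\frac32\kappa_3u^2$ and $\kappa_2u$. Equations 15 and 16 give $\alpha_m=\frac4{d-m}2^{-5/2}M(1+O(1/m))$.

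For the loss, put $\Delta=\log H(3u)-2\log H(2u)+\log H(u)\ge0$. Then
$$\mathcal L(\mu_m)=\mathbb E\operatorname{Var}(g\mid u)=\mathbb E\Big[\frac{H(3u)}{H(u)}(1-e^{-\Delta})\Big].$$
By Eq. 14,
$$\kappa_2u^2-2\kappa_3u^3-\tfrac12\kappa_2^2u^4\le1-e^{-\Delta}\le\kappa_2u^2.$$
Hence $\mathcal L(\mu_m)=3^{-5/2}M(1+O(1/m))$, which completes Theorem 2(iii). $\square$

## C UNIQUENESS OF THE STABLE STATE

Put $\omega(u)=uw(u)$, so that $K(x)=\int_0^\infty e^{-xu}\omega(u)\,du$. We have $(\log\omega)'=\frac1{2u}-\psi(u)$. This is positive near zero by Eq. 12, and bounded below elsewhere because $\psi$ decreases. We can therefore fix $A>0$ such that $e^{Au}\omega(u)$ is nondecreasing.

### C.1 A UNIFORM INTERPOLATION BOUND

**Lemma 1.** *Given nodes $0\le x_1<\dots<x_\ell$, choose the $c_j$ so that $G(x)=1-\sum_jc_jK(x+x_j)$ vanishes at every node. Then:*

*(a) $G(x)\le1$ for $x>x_\ell$;*

*(b) $(-1)^{\ell-j}c_j>0$ for every $j$;*

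*(c) for every $x\ge0$ that is not a node,*
$$G(x)\Big/\prod_{j=1}^\ell\frac{x-x_j}{x+x_j+A}\ \ge\ 1.$$

*Proof.* We use Descartes' rule for exponential sums. A nonzero real sum of $j$ exponentials with distinct rates has at most $j-1$ real zeros, counted with multiplicity. If it has $j-1$, its coefficients are nonzero and alternate in sign. Consequently, for any $j$ distinct rates and any $j-1$ distinct points, some such sum changes sign exactly at those points.

Let $S\subset L^2(\omega)$ be the span of the functions $e^{-x_ju}$. Their Gram matrix is $(K(x_i+x_j))$, so the $c_j$ exist and are unique. The function $q=\sum_jc_je^{-x_ju}$ satisfies $\langle q,f\rangle=f(0)$ for all $f\in S$. In particular, $q(0)=\|q\|^2>0$.

Fix $x\ge0$ that is not a node. Let $r$ be $e^{-xu}$ minus its orthogonal projection onto $S$. Then
$$r(0)=1-\langle q,e^{-xu}\rangle=G(x).$$
If $r$ had fewer than $\ell$ sign changes on $(0,\infty)$, some $f\in S$ would have the same ones, contradicting $r\perp S$. Thus $r$ has exactly $\ell$ real zeros $0<u_1<\dots<u_\ell$, all simple.

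*(a)* If $x>x_\ell$, then $e^{xu}r(u)\to1$ as $u\to-\infty$. Its derivative has at most $\ell-1$ zeros, and Rolle's theorem places them all to the right of $u_1$. So it decreases from 1 to 0 on $(-\infty,u_1]$, and $r(0)<1$.

*(b)* Every nontrivial combination of $r$ and $q$ is orthogonal to $\{f\in S:f(0)=0\}$. The sign-matching argument, with one extra zero prescribed at 0, shows that it has at least $\ell-1$ sign changes on $(0,\infty)$. It has at most $\ell$ real zeros. It therefore has no multiple zero, since one would raise the count to at least $\ell+1$.

Hence the Wronskian $r'q-rq'$ never vanishes, and the numbers $r'(u_j)q(u_j)$ share one sign. The $r'(u_j)$ alternate, so $q$ has a zero in each $(u_j,u_{j+1})$, and it can have no others. Its coefficients thus alternate, and $q>0$ on $(-\infty,u_1]$. Letting $u\to-\infty$ gives $c_\ell>0$, which proves (b). Taking $j=1$ identifies the common sign:
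$$r(0)\,r'(u_j)\,q(u_j)<0\quad\text{for all }j. \tag{17}$$

*(c)* Replace $\omega$ by $\omega_t=(1-t)e^{-Au}+t\omega$, for $0\le t\le1$. Everything above holds for each $t$, and the coefficients of $r$ are smooth in $t$. By the choice of $A$, the function $\eta=\partial_t\omega_t/\omega_t$ is nondecreasing in $u$.

We have $\partial_tr\in S$. Differentiate $\int rf\omega_t=0$ for fixed $f\in S$, and then take $f=q$. This gives
$$\partial_tr(0)=-\int\eta\,r\,q\,\omega_t=-\sum_jq(u_j)\int(\eta-\eta(u_j))\,r\,f_j\,\omega_t,$$
where $f_j\in S$ is defined by $f_j(u_i)=\delta_{ij}$.

The product $rf_j$ changes sign only at $u_j$, so it has the sign of $r'(u_j)(u-u_j)$ wherever it is nonzero. The $j$-th integral is therefore zero or has the sign of $r'(u_j)$. By Eq. 17, $r(0)\,\partial_tr(0)\ge0$. Since $r(0)$ never vanishes, its sign is constant and its modulus is nondecreasing in $t$.

At $t=0$ the kernel is $1/(x+A)$. Then $G$ is rational, vanishes at the nodes and tends to 1 at infinity, so it equals the product in (c). $\square$

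### C.2 RIGIDITY

**Lemma 2.** *Let $\rho$ be a probability measure on $[0,\infty)$, and define $F$ by Eq. 6. Suppose that on the support of $\rho$,*
$$\lambda F(\lambda)=0\qquad\text{and}\qquad F(\lambda)+2\lambda F'(\lambda)\le0.$$
*Then $\rho=\rho_*$.*

*Proof.* Suppose not. By uniqueness of Laplace transforms,
$$\int F\,d(\rho-\rho_*)=\int_0^\infty\Big(\int e^{-xu}(\rho-\rho_*)(dx)\Big)^2\omega(u)\,du>0. \tag{18}$$
So $F\not\equiv0$. Since $u\le t^2/2$, the function $F$ is bounded and analytic on $\operatorname{Re}\lambda>-\frac12$.

The positive support points of $\rho$ are zeros of $F$. They therefore form a possibly finite or empty sequence $y_1<y_2<\cdots$, and the Blaschke condition gives $\sum_i(1+y_i)^{-1}<\infty$. It follows that
$$\Pi(x)=\frac x{x+A}\prod_i\Big(\frac{x-y_i}{x+y_i+A}\Big)^2$$
is positive for every $x>0$ other than the $y_i$. All its factors lie in $[0,1]$. By hypothesis, $F'(y_i)\le0$, and $F(0)\le0$ if $0\in\operatorname{supp}\rho$.

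Apply Lemma 1 with the nodes $y_i$ and $y_i+\epsilon$ for $i\le n$, adding the node 0 if $0\in\operatorname{supp}\rho$. By (b), the coefficients at the nodes $y_i+\epsilon$ and at 0 are positive.

Let $\epsilon\to0$, using the divided difference $(e^{-(y_i+\epsilon)u}-e^{-y_iu})/\epsilon$ as the second basis function of each pair. The Gram matrix converges to that of linearly independent functions, so the coefficients converge. We obtain
$$G_n(x)=1-C_0K(x)-\sum_{i\le n}\big[B_iK(x+y_i)+C_iK'(x+y_i)\big],\qquad C_0,\dots,C_n\ge0,$$
with $C_0=0$ when 0 is not a node. The function $G_n$ vanishes at the nodes. By (a) it is at most 1 beyond them, and by (c) it satisfies $G_n\ge\Pi$ on $[0,\infty)$.

Both measures have mass 1 and $F(y_i)=0$, so
$$\int G_n\,d(\rho-\rho_*)=-C_0F(0)-\sum_{i\le n}C_iF'(y_i)\ge0.$$
Consequently,
$$\int\Pi\,d\rho_*\le\int G_n\,d\rho_*\le\int G_n\,d\rho\le\rho(\{y_i:i>n\}).$$
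Let $n$ exhaust the sequence. The right side tends to zero, and $\rho_*$ lives on $[1,\infty)$, so $\rho_*$ is concentrated on the $y_i$. But then
$$\int F\,d(\rho-\rho_*)=\rho(\{0\})F(0)\le0,$$
contradicting Eq. 18. $\square$

## D CONVERGENCE OF THE GATED ENCODER

Throughout, $F'$ denotes the derivative in $\lambda$ with $\rho$ held fixed. Equation 2 gives
$$\partial_{\lambda_i}\mathcal L_N=-\frac2NF(\lambda_i),\qquad\partial_{\lambda_i}\partial_{\lambda_j}\mathcal L_N=-\frac2NF'(\lambda_i)\delta_{ij}-\frac2{N^2}K'(\lambda_i+\lambda_j). \tag{19}$$

### D.1 INSTABILITY OF THE GAUSSIAN RUNG

Let $\rho=\delta_T$, with $T>0$ and $F(T)=0$. Since $\rho\ne\rho_*$, Lemma 2 forces $F'(T)>0$. By Eq. 19, the Hessian in $\lambda$ is negative on every nonzero vector whose entries sum to zero. The map $s\mapsto\lambda$ is a local diffeomorphism at this critical point, which proves Theorem 3(i).

### D.2 LARGE GATES MOVE INWARD

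By Appendix A.3, $H$ either has a finite positive limit at 0 or is asymptotic to $\log(1/v)$. Substitute $u=v/\lambda$ in the integrals defining $K$ and $K'$. Dominated convergence gives
$$-\frac{\lambda K'(\lambda)}{K(\lambda)}\longrightarrow\frac{\Gamma(5/2)}{\Gamma(3/2)}=\frac32\qquad(\lambda\to\infty).$$
Define $h_\lambda(x)=1-K(\lambda+x)/K(\lambda)$. It is increasing and concave, takes values in $[0,1)$, and vanishes at 0. The limit above implies that, as $\lambda\to\infty$:

- $\lambda h_\lambda(x)\to\frac32x$ locally uniformly;
- $\lambda h_\lambda(x)\le2x$ for all $x$, once $\lambda$ is large;
- $h_\lambda(\lambda)\to1-2^{-3/2}>\frac12$.

Put $\delta(\lambda)=\int h_\lambda\,d\rho_*$, which tends to zero. There is a $\lambda_0$, independent of $\rho$, such that for $\lambda\ge\lambda_0$,
$$\frac{F(\lambda)}{K(\lambda)}=\int h_\lambda\,d\rho_*-\int h_\lambda\,d\rho\ \le\ \delta(\lambda)-\tfrac12\,\rho([\lambda,\infty)). \tag{20}$$

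At any gate, $\rho([\lambda_i,\infty))\ge1/N$. So $\dot\lambda_i<0$ whenever $\lambda_i$ exceeds a constant depending on $N$, and all trajectories are bounded. The loss is real analytic in $s$, and bounded trajectories of analytic gradient flows converge to critical points (Łojasiewicz, 1984).

For a $C^1$ self-map of $\mathbb R^N$ with everywhere invertible differential, almost no orbit converges to a fixed point at which the differential has an eigenvalue of modulus above 1 (Lee et al., 2019). The time-one map of the flow is such a map, and its differential at a critical point is $\exp(-\nabla^2\mathcal L_N)$. This proves Theorem 3(ii).

### D.3 THE LIMIT OF MANY GATES

Let $\rho_N$ and $F_N$ correspond to critical points with positive semidefinite Hessian. Then $\lambda F_N(\lambda)=0$ at each atom. By Eq. 19,
$$0\le\partial_{s_i}^2\mathcal L_N=-\frac4N\Big[F_N(\lambda_i)+2\lambda_iF_N'(\lambda_i)+\frac{2\lambda_i}NK'(2\lambda_i)\Big].$$
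Since $2\lambda|K'(2\lambda)|\le\mathbb Eu\le1$, every atom satisfies $F_N(\lambda)+2\lambda F_N'(\lambda)\le1/N$.

For $R\ge\lambda_0$, apply Eq. 20 at the smallest atom in $[R,\infty)$, if there is one. This gives
$$\rho_N([R,\infty))\le2\sup_{\lambda\ge R}\delta(\lambda),$$
so the sequence is tight.

Let $\rho$ be a subsequential weak limit. The functions $K$, $K'$ and $K''$ are bounded and continuous on $[0,\infty)$, so $F_N$ and $F_N'$ converge locally uniformly along the subsequence. Every support point of $\rho$ is a limit of atoms. Thus $\rho$ satisfies the hypotheses of Lemma 2, and $\rho=\rho_*$. Hence $\rho_N\to\rho_*$, and the embedding laws converge weakly to $\mu_m$.

It remains to prove convergence of the eigenvalue $\int x\,d\rho_N$. If $\mathbb EV=\infty$, this follows from lower semicontinuity.

Otherwise, let $L_N$ be the largest atom. It tends to infinity, because $\rho_*$ has unbounded support. Put $f_N=L_Nh_{L_N}$. From $F_N(L_N)=0$ and dominated convergence,
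$$\int f_N\,d\rho_N=\int f_N\,d\rho_*\longrightarrow\tfrac32\,\mathbb EV.$$
If $R$ is not an atom of $\rho_*$, the contribution of $[0,R]$ to the left side tends to $\frac32\mathbb E[V;V\le R]$. For large $N$, concavity gives $f_N(x)\ge x/2$ on $[0,L_N]$. Therefore
$$\limsup_N\int_{(R,\infty)}x\,\rho_N(dx)\le3\,\mathbb E[V;V>R].$$
Letting $R\to\infty$ gives $\int x\,d\rho_N\to\mathbb EV=T_m$, which completes Theorem 3(iii). $\square$
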